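# The Minimax Separation for Clustered Federated Learning with Heterogeneous Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the clustering model of Harshvardhan, Ghosh and Mazumdar (2022), in which the optimal models of two users are within $\epsilon_1$ if the users share a cluster and at least $\epsilon_2$ apart otherwise. For smooth, strongly convex losses with sub-Gaussian gradient noise, we determine the gap $\epsilon_2-\epsilon_1$ needed for exact recovery, up to absolute constants. Let $\ell$ be the accuracy of local training, $\kappa\ge2$ the condition number, $t$ the minimum cluster size, and $\mathcal R(h)=\min\{\sqrt\kappa h,\sqrt{h\ell},\ell\}$. With $m>2t$ users in dimension $d$ and failure probability $\delta\le1/(4m)$, the minimax gap is of order
$$\mathcal R\big(\mathcal R(\epsilon_1)+\ell/\sqrt t\big)+\ell\sqrt{\log(m/\delta)/d}.$$
This can be far below $\ell$, so the clusters can be recovered even when local training is too inaccurate to separate them. When every cluster holds a constant fraction of the users, as in the analysis of `SR-FCA`, the rate is attained by $O(\log m)$ convex programs, with no warm start or resampling. The cluster models are then learned at the pooled rate, without the bias terms of `SR-FCA`.

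## 1 Introduction

In Federated Learning (FL), many users train models together while keeping their data on their own devices. Each user typically has few samples, which makes collaboration necessary. The users' distributions also differ, so a single shared model may serve them poorly. Clustered FL addresses both issues by training one model for each group of similar users.

The `IFCA` algorithm of Ghosh et al. (2020) converges when it is given the number of clusters and a warm start, and when each cluster has a single data distribution. Harshvardhan, Ghosh and Mazumdar (2022), henceforth HGM, removed these requirements. They define clusters through the population minimizers alone, and allow these to differ within a cluster. Their algorithm, `SR-FCA`, thresholds distances between local models and then refines the result.

Their analysis leaves two limitations. First, the gap between clusters must exceed the error of local training, so collaboration is only guaranteed once each user can locate its cluster alone. Second, when $\epsilon_1>0$, both the required gap and the estimation error contain a term of order $\sqrt{\epsilon_1}$ that does not vanish with more data. In this paper we remove both limitations and show that the resulting separation condition is optimal.

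### 1.1 Our Contributions

#### 1.1.1 Algorithmic

We give two procedures. `TOURNAMENT` attains the optimal gap for any number of clusters, but takes exponential time. `CONVEX_REFINE` solves logarithmically many convex programs and is optimal up to a factor $(m/t)^{3/2}$ (Theorem 5.1). Either one is followed by training within each cluster at the pooled rate (Theorem 5.3).

#### 1.1.2 Lower Bounds

We prove a matching lower bound, including the dependence on $\kappa$ and $\epsilon_1$ (Theorem 5.2). It shows that the difficulty depends on $\epsilon_1$ itself, and not only on $\epsilon_2-\epsilon_1$. It also shows that clustering can require a gap much larger than the error of estimating the cluster models with known labels.

#### 1.1.3 Technical Novelty

Suppose that a user is given two candidate models, one of which is within $h$ of its minimizer. We show that the user can identify that candidate when the two are a large multiple of $\mathcal R(h)$ apart, up to a confidence term. In the worst case this cannot be improved, because a convex loss can turn a displacement $h$ in an unknown direction into a displacement of order $\mathcal R(h)$ in another direction.

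This amplification occurs twice. The spread within a cluster limits the accuracy of its center to $\mathcal R(\epsilon_1)+\ell/\sqrt t$. That uncertainty is amplified again when an individual user is assigned.

## 2 Related Work

The closest work is HGM, whose journal version is Vardhan et al. (2024). We use the theorem numbers of the arXiv version.

Later guarantees for general losses also rely on accurate information from individual users. Armacki et al. (2022) cluster local empirical minimizers in one round. Werner et al. (2023) cluster stochastic gradients, under a separation exceeding their total standard deviation. Chen and Mukherjee (2026) prove exact recovery for nearly homogeneous clusters in a semiparametric model, starting from consistent local estimates. They list the dependence on separation and on dimension as open directions.

Duan and Wang (2023) obtain adaptive estimation rates when the number of clusters is known. Chen et al. (2021) study minimax personalization within a single group.

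More is known in special models. Su et al. (2022) prove global convergence for mixed linear regression with few samples per user. For balanced isotropic Gaussian mixtures, Even et al. (2024) determine the exact recovery threshold. Such mixtures are instances of our model with $\kappa=1$ and $\epsilon_1=0$. We know of no earlier matching bounds for the model of HGM.

We use several known ideas:

- Our relaxed loss is a constrained form of personalization by infimal convolution (Dinh et al., 2020; Duan and Wang, 2023).
- Assignment by smallest loss comes from `IFCA`, and selection by pairwise tests goes back to Le Cam and Birgé (see Birgé, 1983).
- Our initialization uses the standard nuclear norm argument (Negahban and Wainwright, 2011).
- The lower bound combines smooth convex interpolation (Taylor et al., 2017), exponentially many nearly orthogonal directions (as in Feldman, 2016), and soft covering (Wyner, 1975).

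## 3 Problem Formulation

There are $m\ge3$ users. User $i$ holds $n\ge2$ samples from $\mathcal D_i$, and all samples are independent. The domain $\mathcal W\subset\mathbb R^d$ is compact and convex, with diameter $D$. Let $F_i(w)=\mathbb E_{z\sim\mathcal D_i}f(w;z)$, and let $w_i^\star$ minimize $F_i$ over $\mathcal W$.

**Definition 1 (Clustering structure, HGM).** The partition $\mathcal C^\star$ of the users has blocks $G_c$, each of size at least $t$. For some $0\le\epsilon_1<\epsilon_2$, we have $\|w_i^\star-w_j^\star\|\le\epsilon_1$ within a block and $\|w_i^\star-w_j^\star\|\ge\epsilon_2$ across blocks.

Write $\Delta=\epsilon_2-\epsilon_1$ and $K=m/t$. The unknown number of clusters is at most $K$. The cluster model $\omega_c^\star$ is the minimizer of $\sum_{i\in G_c}F_i$ over $\mathcal W$.

Call a random vector $\xi$ *$s$-sub-Gaussian* if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{s^2\|v\|^2/2}$ for all $v$.

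**Assumption 1.** Each $f(\cdot;z)$ is $\mu$-strongly convex and $L$-smooth, and $\nabla F_i(w_i^\star)=0$. We write $\kappa=L/\mu$.

**Assumption 2.** For all $i$ and $w$, the vector $\nabla f(w;z)-\nabla F_i(w)$ with $z\sim\mathcal D_i$ is $\sigma$-sub-Gaussian.

**Remark 1 (Relation to HGM).** Their Lipschitz assumption gives $\|\nabla f\|\le\hat L$. By Hoeffding's lemma, this implies Assumption 2 with $\sigma\le\hat L$. Stationarity of the minimizers is implicit in their gradient descent analysis.

Fix $\delta\in(0,1/2]$ and define
$$\ell=\frac\sigma\mu\sqrt{\frac dn},\qquad \nu=\frac\sigma\mu\sqrt{\frac{\log(m/\delta)}n},\qquad \mathcal R(h)=\min\{\sqrt\kappa\,h,\sqrt{h\ell},\ell\},$$
$$H=\mathcal R(\epsilon_1)+\ell/\sqrt t,\qquad \Gamma=\mathcal R(H).$$
The function $\mathcal R$ is nondecreasing and concave, with $\mathcal R(0)=0$. Hence it is subadditive, and $\mathcal R(ah)\le a\mathcal R(h)$ for $a\ge1$. It also satisfies $\mathcal R(h)\ge\min\{h,\ell\}$.

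The minimax error is
$$P^\star=\inf_{\hat{\mathcal C}}\ \sup\ \Pr[\hat{\mathcal C}\ne\mathcal C^\star].$$
The supremum is over all domains, losses and distributions satisfying the conditions above with parameters $(m,n,d,t,\mu,L,\sigma,\epsilon_1,\epsilon_2)$. The estimator knows these parameters, the domain and the loss.

## 4 Algorithms

Each user forms two empirical losses, $f_i$ and $\tilde f_i$, by averaging over disjoint sets of $\lfloor n/2\rfloor$ samples.

If $\Delta\ge30(\ell+\nu)$, local training suffices. As in HGM's initialization, we link two users when the minimizers of their $f_i$ are within $(\epsilon_1+\epsilon_2)/2$, and return the connected components.

Otherwise we run one of the two procedures below. Both use the *relaxed loss*
$$f_i^{[h]}(a)=\begin{cases}f_i(a),&\kappa h\le\ell,\\ \min\{f_i(w):w\in\mathcal W,\ \|w-a\|\le h\},&\kappa h>\ell,\end{cases}$$
which is convex in $a\in\mathcal W$. Define $\tilde f_i^{[h]}$ in the same way. Below, $C_1$ and $C_2$ are large absolute constants. If a step is undefined, the output is arbitrary.

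### 4.1 `TOURNAMENT()`

1. For each set $S$ of at least $t$ users, compute a center $\hat a_S\in\arg\min_{a\in\mathcal W}\sum_{i\in S}f_i^{[\epsilon_1]}(a)$.
2. Call a partition $\pi$ *admissible* if its blocks have size at least $t$ and their centers are pairwise more than $\epsilon_2/2$ apart. Let $a_i^\pi$ be the center of the block containing $i$.
3. For admissible $\pi,\pi'$, let $I(\pi,\pi')=\{i:\|a_i^\pi-a_i^{\pi'}\|>\epsilon_2/4\}$. With $h=C_1H$, say that $\pi$ *beats* $\pi'$ if
$$\sum_{i\in I(\pi,\pi')}\tilde f_i^{[h]}(a_i^\pi)<\sum_{i\in I(\pi,\pi')}\tilde f_i^{[h]}(a_i^{\pi'}).$$
4. Return the admissible partition that beats all the others.

### 4.2 `CONVEX_REFINE()`

View $A\in\mathcal W^m$ as a $d\times m$ matrix with columns $A_i$, and put $\Phi(A)=\sum_if_i^{[\epsilon_1]}(A_i)$. Write $\|\cdot\|_*$ for the nuclear norm.

**Subroutine `ROUND`$(A,\rho)$.** Call a column *dense* if at least $t/2$ columns lie within $2\rho$ of it. Select a maximal family $(b_c)$ of dense columns that are pairwise more than $6\rho$ apart. Let $\hat c(i)$ index a member of this family nearest to $A_i$. Return the matrix $B$ with columns $b_c$, and the label matrix $Z$ with $Z_{ci}=\mathbf 1\{\hat c(i)=c\}$.

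**Subroutine `UPDATE`$(B,Z,\rho)$.** Minimize $\Phi$ over matrices in $\mathcal W^m$ of the form $BX+VZ+Y$. Here $X$ is nonnegative with unit column sums, and
$$J(X):=\sum_{i,c}X_{ci}\|b_c-b_{\hat c(i)}\|^2\le74m\rho^2,$$
$$\|V\|_F\le3\sqrt K\rho,\qquad \|Y\|_*\le\beta:=75\sqrt{Km}\,\rho^2/\epsilon_2.$$
This is a convex program. The variable $X$ corrects the labels, $V$ corrects the centers, and $Y$ accounts for the product of the two corrections.

The full procedure is as follows.

1. Let $A$ minimize $\Phi(A)+\tau\|A\|_*$ over $\mathcal W^m$, where $\tau=15\mu(\ell+\sqrt m\,\nu)$. Set $R=\lceil\log_2(1+\nu/H)\rceil$ and $\rho=2^RC_2KH$.
2. Repeat $R$ times: set $(B,Z)\leftarrow$ `ROUND`$(A,\rho)$, then $A\leftarrow$ `UPDATE`$(B,Z,\rho)$, then $\rho\leftarrow\rho/2$.
3. Run `ROUND`$(A,\rho)$ once more, and assign user $i$ to $\arg\min_c\tilde f_i^{[4\rho]}(b_c)$.

### 4.3 Discussion

The relaxed loss explains the form of $\mathcal R$. Evaluating a model at distance $h$ from the optimum costs at most $Lh^2/2$ in population loss. Optimizing over a ball of radius $h$ removes that cost, but overfits by $O(\mu h\ell)$. The smaller cost is of order $\mu\mathcal R(h)^2$.

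Neither procedure needs the number of clusters or an initial model. Both use the parameters of the class, and our analysis assumes that the convex programs are solved exactly. We do not optimize communication.

## 5 Theoretical Guarantees

**Theorem 5.1 (Exact recovery).** *There is an absolute constant $C_0$ such that the following hold under Assumptions 1 and 2.*

*(a) If $\Delta\ge C_0(\Gamma+\nu)$, the algorithm with `TOURNAMENT` returns $\mathcal C^\star$ with probability at least $1-\delta$.*

*(b) If $\Delta\ge C_0K^{3/2}(\Gamma+\nu)$, the same holds with `CONVEX_REFINE`, using at most $\lceil\log_2(1+\sqrt t)\rceil$ calls to `UPDATE`.*

The proof is in Appendices A–C. The next theorem shows that both terms of the condition are needed.

**Theorem 5.2 (Lower bound).** *Let $m\ge2t+1$.*

*(a) We have $P^\star\ge\frac14\exp(-n\mu^2\Delta^2/\sigma^2)$.*

*(b) If $\kappa\ge2$, $d\ge500\log(8m)$ and $\Delta\le\Gamma/20000$, then $P^\star\ge1/4$.*

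**Corollary 1 (Minimax separation).** *Let $m\ge2t+1$, $\kappa\ge2$ and $\delta\le1/(4m)$. For every $d$ and every $\epsilon_1\ge0$,*
$$\Delta\ge C_0(\Gamma+\nu)\ \Longrightarrow\ P^\star\le\delta,\qquad \Delta\le10^{-5}(\Gamma+\nu)\ \Longrightarrow\ P^\star>\delta.$$

Both results are proved in Appendix D.

**Remark 2 (The regimes).** Within a factor of two,
$$\Gamma\asymp\ell\min\{\sqrt{\kappa/t},\,t^{-1/4}\}+\mathcal R(\mathcal R(\epsilon_1)).$$
The second term takes the following values.

| Range of $\epsilon_1/\ell$ | $\mathcal R(\mathcal R(\epsilon_1))$ |
|---|---|
| $[0,\kappa^{-3/2}]$ | $\kappa\epsilon_1$ |
| $[\kappa^{-3/2},\kappa^{-1}]$ | $\kappa^{1/4}\sqrt{\epsilon_1\ell}$ |
| $[\kappa^{-1},1]$ | $\epsilon_1^{1/4}\ell^{3/4}$ |
| $[1,\infty)$ | $\ell$ |

For example, suppose that $\kappa\ge2$ is a constant and $\epsilon_2/\epsilon_1$ exceeds a large constant. The optimal number of samples per user is then of order
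$$\frac{\sigma^2}{\mu^2\epsilon_2^2}\Big(\log\frac m\delta+\frac dt\Big).$$

**Remark 3 (Comparison with `SR-FCA`).** Theorem 5.1 of HGM requires $\Delta>4\sqrt{2\hat L\epsilon_1/\mu}$ and $\mu\Delta\gtrsim d^{3/4}\sqrt{D/n}$, and its proof takes $t=\Theta(m)$. In that regime Theorem 5.1(b) is optimal. Since $\Gamma\le\ell$, our required gap tends to zero with $n$ for every $\epsilon_1$.

Choosing $\delta$ as small as Theorem 5.1(a) allows gives
$$P^\star\le2m\exp\!\big(-n\mu^2\Delta^2/(4C_0^2\sigma^2)\big)\qquad\text{whenever }\Delta\ge2C_0\Gamma.$$
By Theorem 5.2(a), the exponent is optimal up to a constant.

**Remark 4 (A gap of order $1/n$ is not enough).** Lemma 1 of HGM states an error exponent linear in the gap, and they infer that a gap of order $\log(m)/n$ suffices. This cannot hold as stated. Take the instance of Appendix D.1 with $m=3$, $d=\mu=\sigma=1$, $\epsilon_1=0$, $\mathcal W=[-2,2]$ and $\Delta=n^{-2/3}$. It has bounded gradients and meets their conditions. Their bound tends to zero, while every estimator has worst-case error at least $\frac14e^{-n^{-1/3}}$.

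**Remark 5 (Scope).** Optimality refers to the class indexed by $\sigma$. The instances in Theorem 5.2(b) have bounded gradients, but their noise is spread over order $d$ coordinates. Subclasses with low-dimensional noise can be easier.

We do not obtain an efficient optimal procedure for growing $K$. The low-degree bounds of Even et al. (2024, 2025) suggest that some polynomial loss in $K$ is unavoidable, already for Gaussian mixtures.

### 5.1 Convergence of cluster iterates

After clustering, run $T$ steps of projected gradient descent with step size $1/L$ on the average of the $f_i$ in each cluster. Call the result $\omega_{c,T}$.

**Theorem 5.3 (Cluster iterates).** *Under either condition of Theorem 5.1, with probability at least $1-2\delta$ the clustering is exact and, for every $c$,*
$$\|\omega_{c,T}-\omega_c^\star\|\le(1-\kappa^{-1})^{T/2}D+\frac{7(\ell+\nu)}{\sqrt{|G_c|}}.$$

**Remark 6 (Statistical error).** This is the usual rate for known clusters, and it follows quickly from exact recovery (Appendix E). The corresponding bound of HGM contains the bias $2\sqrt{2\hat L\epsilon_1/\mu}$ and a trimming term that does not decrease with the cluster size. Neither appears here.

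# Appendix

The letter $C$ denotes absolute constants that do not depend on $C_0,C_1,C_2$. We choose $C_1$ and $C_2$ sufficiently large, and then choose $C_0$ sufficiently large in terms of them.

## A Preliminaries

Put $\xi_i=\nabla f_i(w_i^\star)$, $\tilde\xi_i=\nabla\tilde f_i(w_i^\star)$ and $\Xi=[\xi_1,\dots,\xi_m]$. These $2m$ vectors are independent. They are $\sigma\sqrt{3/n}$-sub-Gaussian, because $\lfloor n/2\rfloor\ge n/3$.

**Lemma 1 (Concentration).** *Let $x_1,\dots,x_m\in\mathbb R^d$ be independent and $s$-sub-Gaussian, and let $u\ge0$. Each of the bounds*
$$\|x_1\|\le4s\sqrt{d+u},\qquad \|[x_1,\dots,x_m]\|_{\rm op}\le6s\sqrt{d+m+u}$$
*fails with probability at most $e^{-u}$.*

*Proof.* The first norm is at most twice the maximum of the linear form over a $1/2$-net of the sphere, of size at most $5^d$. The second is at most twice the maximum of the bilinear form over two $1/4$-nets, giving at most $9^{d+m}$ pairs. Each form exceeds $r$ with probability at most $e^{-r^2/(2s^2)}$. Take a union bound. ∎

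### A.1 Reduction to the collaborative regime

Suppose that $\hat w$ minimizes a $\mu$-strongly convex $g$ over $\mathcal W$, and $w$ minimizes $F$ over $\mathcal W$. The two optimality conditions give
$$\mu\|\hat w-w\|^2\le\langle\nabla g(\hat w)-\nabla g(w),\hat w-w\rangle\le\langle\nabla F(w)-\nabla g(w),\hat w-w\rangle.$$
Hence
$$\|\hat w-w\|\le\|\nabla g(w)-\nabla F(w)\|/\mu.\tag{1}$$
By (1) and Lemma 1, with probability at least $1-\delta$ all local minimizers have error at most $7(\ell+\nu)$. If $\Delta\ge30(\ell+\nu)$, every pairwise distance then has error below $\Delta/2$, and thresholding is exact.

From now on, assume $\Delta<30(\ell+\nu)$. Let $Q=1$ in part (a) of Theorem 5.1 and $Q=K^{3/2}$ in part (b). For $C_0>60$, the hypothesis gives $30\nu\le\Delta/2$, so $\Delta<60\ell$. Therefore
$$Q(\Gamma+\nu)\le\min\{\epsilon_2,60\ell\}/C_0.\tag{2}$$
In particular, $\Gamma<\ell$ and $\nu<\ell$. Using $\mathcal R(h)\ge\min\{h,\ell\}$ twice, we obtain
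$$\epsilon_1\le\mathcal R(\epsilon_1)\le H\le\Gamma,\qquad \log(m/\delta)\le d.\tag{3}$$

For each cluster, fix one member and call its population minimizer $a_c^\star$. Let $\mathcal E$ be the event that, for all $i,c,c'$:

- **(E1)** $\|\xi_i\|\le C\mu\ell$ and $\|\tilde\xi_i\|\le C\mu\ell$.
- **(E2)** $\|\sum_{i\in G_c}\xi_i\|\le C\mu\ell\sqrt{|G_c|}$.
- **(E3)** $|\langle\xi_i,a_c^\star-a_{c'}^\star\rangle|\le C\mu\nu\|a_c^\star-a_{c'}^\star\|$.
- **(E4)** $\|\Xi\|_{\rm op}\le\tau$.

By Lemma 1, (3), the scalar sub-Gaussian tail bound and union bounds, each item fails with probability at most $\delta/8$. Thus $\Pr[\mathcal E]\ge1-\delta/2$.

### A.2 Properties of the relaxed loss

**Lemma 2 (Basic inequality).** *Assume (E1). If $a,b\in\mathcal W$ and $\|a-w_i^\star\|\le h\le\ell$, then*
$$f_i^{[h]}(b)-f_i^{[h]}(a)\ge\langle\xi_i,b-a\rangle+\frac\mu4\|b-a\|^2-C\mu\mathcal R(h)^2.$$
*The same holds for $\tilde f_i$ and $\tilde\xi_i$.*

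*Proof.* We use $\|x+y\|^2\ge\|x\|^2/2-\|y\|^2$.

If $\kappa h\le\ell$, then $\mathcal R(h)^2=\kappa h^2$. Strong convexity and smoothness at $w_i^\star$ give
$$\begin{aligned}f_i(b)-f_i(a)&\ge\langle\xi_i,b-a\rangle+\frac\mu2\|b-w_i^\star\|^2-\frac L2h^2\\&\ge\langle\xi_i,b-a\rangle+\frac\mu4\|b-a\|^2-Lh^2.\end{aligned}$$

Otherwise $\mathcal R(h)^2=h\ell$, and $f_i^{[h]}(a)\le f_i(w_i^\star)$. Any $w\in\mathcal W$ within $h$ of $b$ satisfies $w-w_i^\star=(b-a)+e$ with $\|e\|\le2h$. Strong convexity gives
$$f_i(w)-f_i(w_i^\star)\ge\langle\xi_i,b-a\rangle-2h\|\xi_i\|+\frac\mu4\|b-a\|^2-2\mu h^2.$$
Minimize over $w$, and use (E1) and $h\le\ell$. ∎

**Lemma 3 (Held-out comparison).** *Condition on the first half of the data. Fix a nonempty set $I$ of users and points $a_i,b_i\in\mathcal W$ with $\|a_i-w_i^\star\|\le h\le\ell$ and $\|b_i-a_i\|\ge\epsilon_2/4$. Suppose that $\epsilon_2\ge C(\mathcal R(h)+\nu)$ for a sufficiently large $C$. Then*
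$$\Pr\Big[\text{(E1) holds and }\sum_{i\in I}\tilde f_i^{[h]}(b_i)\le\sum_{i\in I}\tilde f_i^{[h]}(a_i)\Big]\le(\delta/m)^{4|I|}.$$

*Proof.* Let $S=\sum_{i\in I}\|b_i-a_i\|^2\ge|I|\epsilon_2^2/16$. The error terms in Lemma 2 sum to at most $\mu S/8$. The event therefore implies
$$\sum_{i\in I}\langle\tilde\xi_i,b_i-a_i\rangle\le-\mu S/8.$$
This sum is sub-Gaussian with variance proxy $3\sigma^2S/n$. The probability is thus at most $\exp(-n\mu^2S/(384\sigma^2))\le(\delta/m)^{4|I|}$. ∎

## B Proof of Theorem 5.1(a)

**The true centers are accurate.** Let $x=\hat a_{G_c}-a_c^\star$. Sum Lemma 2 over $G_c$ with $h=\epsilon_1$, and use (E2) and the optimality of $\hat a_{G_c}$. On $\mathcal E$,
$$\tfrac14\|x\|^2\le C\|x\|\,\ell/\sqrt t+C\mathcal R(\epsilon_1)^2.$$
Hence $\|x\|\le CH$. By (3), for large $C_1$,
$$\|\hat a_{G_c}-w_i^\star\|\le h:=C_1H\qquad\text{for all }c\text{ and all }i\in G_c.\tag{4}$$
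The event (4) depends only on the first half of the data. Condition on any first half that satisfies it.

By (2) and (3), we have $h\le\ell$ and $h<\epsilon_2/4$. The centers of the true blocks are at least $\epsilon_2-2h$ apart, so $\mathcal C^\star$ is admissible. Since $\mathcal R(h)\le C_1\Gamma$, the condition of Lemma 3 also holds.

**Counting competitors.** Let $\pi$ be admissible, and put $I=I(\mathcal C^\star,\pi)$. Suppose that $i,j\notin I$ share a block in one of the two partitions. Their centers in the other partition are then within $\epsilon_2/2$, so by admissibility they share a block there too. Thus the two partitions agree outside $I$. In particular, $\pi\ne\mathcal C^\star$ implies $I\ne\emptyset$.

There are at most $m^q$ sets $I$ of size $q$. Given $I$, we obtain $\pi$ by inserting its users one at a time into an existing or new block, with at most $m$ choices each. So at most $m^{2q}$ competitors have $|I|=q$.

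**Union bound.** By Lemma 3, the probability that (E1) holds and $\mathcal C^\star$ fails to beat some competitor is at most
$$\sum_{q\ge1}m^{2q}(\delta/m)^{4q}\le\delta/2.$$
Two partitions cannot beat each other, so a winner is unique. Adding $\Pr[\mathcal E^c]\le\delta/2$ completes the proof. ∎

## C Proof of Theorem 5.1(b)

Let $c(i)$ be the true label of user $i$, and let $Z^\star$ be the true label matrix. Let $B^\star$ have columns $a_c^\star$, and put $A^\star=B^\star Z^\star$. On $\mathcal E$, Lemma 2 gives, for all $A\in\mathcal W^m$,
$$\Phi(A)-\Phi(A^\star)\ge\langle\Xi,A-A^\star\rangle+\frac\mu4\|A-A^\star\|_F^2-C\mu mH^2.\tag{5}$$
By (2) and (3), every radius used by the algorithm satisfies
$$C_2KH\le\rho\le2C_2K(H+\nu)<\epsilon_2/12.$$
We show that on $\mathcal E$ the algorithm maintains the invariant
$$\|A-A^\star\|_F^2\le t\rho^2/4.\tag{6}$$

### C.1 Initialization

Let $E=A-A^\star$. Let $P$ and $P'$ project onto the column and row spaces of $A^\star$. Put $E_2=(\mathrm{Id}-P)E(\mathrm{Id}-P')$ and $E_1=E-E_2$. Then $E_1$ has rank at most $2K$, $\|E_1\|_F\le\|E\|_F$, and $\|A^\star+E_2\|_*=\|A^\star\|_*+\|E_2\|_*$.

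Optimality of $A$ therefore gives $\Phi(A)-\Phi(A^\star)\le\tau(\|E_1\|_*-\|E_2\|_*)$. By (E4), $|\langle\Xi,E\rangle|\le\tau(\|E_1\|_*+\|E_2\|_*)$. Substituting both bounds in (5),
$$\frac\mu4\|E\|_F^2\le2\tau\sqrt{2K}\|E\|_F+C\mu mH^2.$$
Since $K\ell^2\le mH^2$, we get $\|E\|_F^2\le Cm(H^2+K\nu^2)$. The initial radius is at least $C_2K(H+\nu)$, so (6) holds for large $C_2$.

### C.2 Analysis of `ROUND`

**Lemma 4.** *Under (6), `ROUND` selects exactly one center for each cluster. After relabeling, for $c\ne c'$,*
$$\|b_c-a_c^\star\|\le3\rho,\qquad \|b_c-b_{c'}\|\ge\tfrac12\|a_c^\star-a_{c'}^\star\|\ge\epsilon_2/2,\qquad J(Z^\star)\le74m\rho^2.$$

*Proof.* Call column $i$ *good* if $\|A_i-A_i^\star\|\le\rho$. At most $t/4$ columns are not good. Each cluster therefore has at least $3t/4$ good columns, all of which are dense. Conversely, every dense column is within $2\rho$ of a good column, and hence within $3\rho$ of some $a_c^\star$.

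Dense columns near the same $a_c^\star$ are within $6\rho$ of each other. Dense columns near $a_c^\star$ and $a_{c'}^\star$ are at distance at least
$$\|a_c^\star-a_{c'}^\star\|-6\rho\ge\tfrac12\|a_c^\star-a_{c'}^\star\|>6\rho.$$
This proves all the claims except the last.

By the choice of $\hat c(i)$,
$$\|b_{c(i)}-b_{\hat c(i)}\|\le2\|A_i-b_{c(i)}\|\le2\|A_i-A_i^\star\|+6\rho.$$
Squaring and summing gives $J(Z^\star)\le2t\rho^2+72m\rho^2\le74m\rho^2$. ∎

### C.3 Analysis of `UPDATE`

**Lemma 5.** *On $\mathcal E$ and under (6), the output $A^+$ of `UPDATE` satisfies $\|A^+-A^\star\|_F^2\le t\rho^2/16$.*

*Proof.* For a feasible $X$, let $q_i=1-X_{\hat c(i),i}$. Then $\|X_i-Z_i\|^2\le2q_i$, and Lemma 4 gives $J(X)\ge(\epsilon_2^2/4)\sum_iq_i$. Thus
$$\|X-Z\|_F\le25\sqrt m\,\rho/\epsilon_2.\tag{7}$$
By Lemma 4, this applies to $X=Z^\star$.

Put $V^\star=B^\star-B$, so that $\|V^\star\|_F\le3\sqrt K\rho$. We have
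$$A^\star=BZ^\star+V^\star Z+V^\star(Z^\star-Z).$$
By (7) and $\|UW\|_*\le\|U\|_F\|W\|_F$, the last term has nuclear norm at most $\beta$. Hence $A^\star$ is feasible, and $\Phi(A^+)\le\Phi(A^\star)$.

Write $A^+=BX+VZ+Y$. Then
$$A^+-A^\star=B^\star(X-Z^\star)+(V-V^\star)Z^\star+Y',$$
where $Y'=V(Z-Z^\star)-V^\star(X-Z^\star)+Y$. By (7), $\|Y'\|_*\le4\beta$. We bound the inner product of $\Xi$ with each of the three terms, using $\ell\sqrt{Km}\le mH$.

*Labels.* By (E3) and Lemma 4, every feasible $X$ satisfies
$$|\langle\Xi,B^\star(X-Z)\rangle|\le C\mu\nu\sum_{i,c}X_{ci}\|a_c^\star-a_{\hat c(i)}^\star\|\le C\mu\nu J(X)/\epsilon_2.$$
Applying this to both $X$ and $Z^\star$ bounds the first term by $C\mu m\rho^2\nu/\epsilon_2$.

*Centers.* By (E2), $\|\Xi Z^{\star\top}\|_F\le C\mu\ell\sqrt m$. Since $\|V-V^\star\|_F\le6\sqrt K\rho$, the second term is at most $C\mu mH\rho$.

*Remainder.* By (E4), the third term is at most $4\tau\beta\le C\mu m\rho^2(H+\sqrt K\nu)/\epsilon_2$.

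Substituting in (5) and dividing by $t\rho^2$,
$$\frac{\|A^+-A^\star\|_F^2}{t\rho^2}\le CK\Big(\frac{H^2}{\rho^2}+\frac H\rho+\frac{H+\sqrt K\nu}{\epsilon_2}\Big)\le\frac C{C_2}+\frac C{C_0}.$$
This is at most $1/16$ for large $C_2$ and $C_0$. ∎

### C.4 Final assignment

Lemma 5 shows that (6) is preserved when $\rho$ is halved. At the end, $\rho=C_2KH$. By Lemma 4 and (3), on $\mathcal E$ the final centers are at least $\epsilon_2/2$ apart and satisfy $\|b_{c(i)}-w_i^\star\|\le4\rho$. They depend only on the first half of the data.

By (2) and (3), $4\rho\le\ell$. Also $\mathcal R(4\rho)\le4C_2K\Gamma$, so Lemma 3 applies to each user and each wrong center. There are at most $m^2$ such pairs. The total failure probability is at most $\delta/2+m^2(\delta/m)^4\le\delta$.

Finally, $\nu\le\ell$ and $H\ge\ell/\sqrt t$ give $R\le\lceil\log_2(1+\sqrt t)\rceil$. ∎

## D Proof of Theorem 5.2

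A sample is a pair $z=(b,y)$, consisting of a type $b$ and a vector $y$. The loss is
$$f(w;z)=\phi_b(w)-\langle y,w\rangle.$$
Each user has a fixed type. If its vector $y$ has mean $\theta$, its minimizer solves $\nabla\phi_b(w)=\theta$. We take $\mathcal W$ to be a ball containing all the minimizers below in its interior. Let $e$ be the first coordinate vector.

We use two standard facts (Tsybakov, 2009, Chapter 2). For any test between laws $P_+$ and $P_-$, the sum of the two error probabilities is at least $1-\mathrm{TV}(P_+,P_-)$. It is also at least $\frac12e^{-\mathrm{KL}(P_+,P_-)}$.

### D.1 Proof of part (a)

Split users $2,\dots,m$ into two groups of size at least $t$. Give them $y=0$ and the losses $\frac\mu2\|w\mp\frac{\epsilon_1+\epsilon_2}2e\|^2$. Give user 1 the function $\phi(w)=\frac\mu2\|w\|^2$ and the mean $\zeta\mu\Delta e/2$, where $\zeta=\pm1$. Its minimizer is at distance $\epsilon_1$ from group $\zeta$ and $\epsilon_2$ from the other group. The clustering therefore determines $\zeta$.

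Let $x=\mu\Delta/(2\sigma)$. If $x\le1/2$, take $y\in\{\pm\sigma e\}$ for user 1. The divergence per sample is $x\log\frac{1+x}{1-x}\le4x^2$. If $x>1/2$, take Gaussian noise of variance $\sigma^2$ along $e$, which has divergence $2x^2$ per sample. In both cases $\mathrm{KL}\le n\mu^2\Delta^2/\sigma^2$, and the claim follows. ∎

### D.2 Amplification and soft covering

Set $\eta=1/100$.

**Lemma 6 (Amplification).** *Let $\kappa\ge2$ and $0<x\le\ell$. Let $(u_k)$ be finitely many unit vectors in a subspace $E$, with pairwise distances at least 1. Let $s_k\in E^\perp$ be arbitrary vectors with $\|s_k\|\le\eta\mathcal R(x)/10$. Then there are $0<g\le4\eta\mu\ell$ and a $\mu$-strongly convex, $L$-smooth function $\phi$ on $\mathbb R^d$ such that*
$$\nabla\phi(\eta xu_k+s_k)=gu_k\qquad\text{for every }k.$$

*Proof.* Put
$$\gamma=\eta\min\{\kappa x/5,\ell\},\qquad g=4\mu\gamma,\qquad a=\eta x-g/L.$$
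Then $\eta x/5\le a\le\eta x$. We also have $a\le\gamma$. Indeed, if $\gamma=\eta\kappa x/5$ then $a=\eta x/5$, and otherwise $\gamma=\eta\ell\ge\eta x$. Moreover,
$$a\gamma\ge\eta^2\mathcal R(x)^2/25\ge\|s_j-s_k\|^2\qquad\text{for all }j,k.$$

Let $p_k=au_k+s_k$, and define
$$q(p)=\max_k\big\{g\langle u_k,p\rangle+\mu\|p-p_k\|^2\big\},\qquad \phi(w)=\min_p\Big\{q(p)+\frac L2\|w-p\|^2\Big\}.$$
For $j\ne k$,
$$\begin{aligned}g\langle u_j-u_k,p_j\rangle&=2\mu a\gamma\|u_j-u_k\|^2\\&\ge\mu a^2\|u_j-u_k\|^2+\mu a\gamma\ \ge\ \mu\|p_j-p_k\|^2.\end{aligned}$$
Thus index $j$ attains the maximum at $p_j$, and $gu_j\in\partial q(p_j)$.

The Moreau envelope $\phi$ is $L$-smooth, with gradient $L(w-p)$, where $p$ is the minimizer in its definition. At $w=p_j+gu_j/L=\eta xu_j+s_j$, this minimizer is $p_j$. Hence the gradient there is $gu_j$.

It remains to check strong convexity. The function $q(p)-\mu\|p\|^2$ is convex. Since $L\ge2\mu$, the quadratic form
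$$\mu\|p\|^2+\frac L2\|w-p\|^2-\frac\mu2\|w\|^2$$
is nonnegative, and hence convex in $(p,w)$. So $\phi(w)-\frac\mu2\|w\|^2$ is a partial minimum of a jointly convex function, and is convex. ∎

**Lemma 7 (Soft covering).** *For each $u$, let $Q_u$ be the law of a vector of independent signs whose means have sum of squares at most $\lambda$. Let $u_1,\dots,u_M$ be i.i.d., and put $\bar Q=\mathbb EQ_{u_1}$. Then*
$$\mathbb E\,\mathrm{TV}\Big(\frac1M\sum_kQ_{u_k},\bar Q\Big)\le\frac12\sqrt{e^\lambda/M}.$$

*Proof.* Let $\Lambda_u$ be the density of $Q_u$ with respect to uniform signs, and let $\mathbb E_0$ denote expectation under uniform signs. If the means are $\alpha_j$, then $\mathbb E_0\Lambda_u^2=\prod_j(1+\alpha_j^2)\le e^\lambda$. By Cauchy–Schwarz and independence, the expected distance is at most $\frac12(\mathbb E_0\mathrm{Var}_u(\Lambda_u)/M)^{1/2}$. ∎

### D.3 Proof of part (b)

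**Scales.** By subadditivity, $\Gamma\le\mathcal R(\ell/\sqrt t)+\mathcal R(\mathcal R(\epsilon_1))$. We distinguish two cases.

- *Case I:* $\mathcal R(\ell/\sqrt t)\ge\Gamma/2$. Put $x=\ell/\sqrt t$ and $h_0=0$.
- *Case II:* otherwise. Then $\mathcal R(\mathcal R(\epsilon_1))\ge\Gamma/2$. Put $x=\mathcal R(\epsilon_1)/10$ and $h_0=\eta\min\{\epsilon_1,\ell\}$.

In both cases $0<x\le\ell$ and $\mathcal R(x)\ge\Gamma/20$, so $\Delta\le\eta\mathcal R(x)/10$. Set
$$h=\eta x,\qquad r=\Delta+\sqrt{\epsilon_1^2-h_0^2}.$$

**Codebooks.** Let $p=\lfloor(d-1)/2\rfloor$, so that $d\le3p$ and $p\ge160\log(8m)$. Choose disjoint coordinate subspaces $E_1,E_2$ of dimension $p$, both orthogonal to $e$. Let $M=\lceil e^{p/40}\rceil$.

For $\zeta=\pm1$ and $k,j\in[M]$, draw $u_{\zeta k}\in E_1$ and $v_{\zeta kj}\in E_2$ independently and uniformly from $\{\pm p^{-1/2}\}^p$. By Hoeffding's inequality, two vectors in the same subspace are at distance less than 1 with probability at most $e^{-p/8}$. Hence all pairwise distances are at least 1, except with probability
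$$4M^4e^{-p/8}\le64e^{-p/40}<1/4.\tag{8}$$

**Users.** User 1 is the one that will be hard to assign. There are two *bulk* groups, labeled $+$ and $-$, each of size at least $t$, with $N\le3t$ users in total. If $m\le3t$, they contain all the other users. Otherwise each has size $t$. In that case the remaining $m-2t-1\ge t$ users form a third cluster, with $y=0$ and loss $\frac\mu2\|w-(r+\epsilon_2)e\|^2$.

An instance is indexed by $\zeta$, by $k$, and by one index $j_i$ for each bulk user. Write $u=u_{\zeta k}$ and $v_i=v_{\zeta kj_i}$. For codebooks with pairwise distances at least 1, we define the losses and means as follows.

- *User 1.* Apply Lemma 6 at scale $x$ to the vectors $u_{\zeta k}$, with displacements $\zeta\Delta e$. User 1 receives the resulting function and the mean $gu$.
- *Bulk users in Case I.* Use $\phi_\pm(w)=\frac\mu2\|w\mp re\|^2$ and the mean $\mu hu$.
- *Bulk users in Case II.* Apply Lemma 6 at scale $\min\{\epsilon_1,\ell\}$ to the vectors $v_{\zeta kj}$, with displacements $hu_{\zeta k}$. This is allowed because $h=\eta\mathcal R(\min\{\epsilon_1,\ell\})/10$. It gives a function $\psi$ and a number $g_0$. Use $\phi_\pm(w)=\psi(w\mp re)$ and the mean $g_0v_i$.

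The loss depends on the codebooks but not on the instance. The numbers $g$ and $g_0$ do not depend on the codebooks.

For user 1 and the bulk users, $y$ has independent $\pm\sigma$ coordinates in $E_1\oplus E_2$ with the stated mean, and is zero elsewhere. This is possible because each coordinate of the mean is at most $4\eta\mu\ell/\sqrt p<\sigma$ in absolute value. Assumption 2 follows from Hoeffding's lemma.

**The clustering determines $\zeta$.** In both cases the minimizers are
$$w_1^\star=\zeta\Delta e+hu,\qquad w_i^\star=\pm re+hu+h_0v_i\quad\text{in bulk group }\pm.$$
Note that $2h_0\le\epsilon_1$ and $r-\Delta\ge\epsilon_1/2$. Each bulk group has diameter at most $\epsilon_1$, and the two groups are at least $2r\ge\epsilon_2$ apart. User 1 is at distance exactly $\epsilon_1$ from every member of group $\zeta$. Its squared distance from every member of the other group is
$$(r+\Delta)^2+h_0^2=\epsilon_1^2+4\Delta(r-\Delta)+4\Delta^2\ge\epsilon_2^2.$$
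The third cluster, if present, is at least $\epsilon_2$ from all other users along $e$. So Definition 1 holds, and user 1 belongs to group $\zeta$.

**The data do not determine $\zeta$.** Draw $k$ and the $j_i$ independently and uniformly. Let $Q_u$ be the joint law of the $E_1$ coordinates of all samples of user 1 and the bulk users. Let $Q'_v$ be the law of the $E_2$ coordinates of the samples of one bulk user with $v_i=v$. The remaining data have a fixed law and can be ignored. Given $\zeta$, the observations have law
$$P_\zeta=\frac1M\sum_kQ_{u_{\zeta k}}\otimes S_{\zeta k}^{\otimes N},\qquad S_{\zeta k}=\frac1M\sum_jQ'_{v_{\zeta kj}}.$$
These laws are defined for all codebooks.

After scaling the data by $1/\sigma$, the squared means under $Q_u$ sum to at most $19\eta^2d$. Indeed, user 1 contributes $ng^2/\sigma^2\le16\eta^2d$. The bulk contributes $nN\mu^2h^2/\sigma^2\le3\eta^2d$ in Case I, and nothing in Case II. Under $Q'_v$, the sum is at most $16\eta^2d$.

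Both sums are at most $p/80$. Lemma 7 therefore bounds the expected distance of each $M$-term mixture from its mean, $\bar Q$ or $\bar Q'$, by $\frac12e^{-p/160}$.

By convexity of total variation and its subadditivity over products,
$$\mathrm{TV}(P_\zeta,\bar Q\otimes\bar Q'^{\otimes N})\le\frac NM\sum_k\mathrm{TV}(S_{\zeta k},\bar Q')+\mathrm{TV}\Big(\frac1M\sum_kQ_{u_{\zeta k}},\bar Q\Big).$$
The reference law does not depend on $\zeta$. Averaging over the codebooks gives
$$\mathbb E\,\mathrm{TV}(P_+,P_-)\le(N+1)e^{-p/160}\le1/8.$$
By Markov's inequality and (8), there are codebooks with pairwise distances at least 1 and $\mathrm{TV}(P_+,P_-)\le1/2$. Fix such codebooks. Every estimator of $\zeta$, and hence every estimator of $\mathcal C^\star$, has error at least $1/4$ on some instance. ∎

### D.4 Proof of Corollary 1

The first implication is Theorem 5.1(a).

For the second, note that $\delta\le1/(4m)$ and $m\ge3$ give $\log(m/\delta)\le4\log(1/(4\delta))$. If $\Delta<\nu/2$, Theorem 5.2(a) then yields $P^\star>\delta$.

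Otherwise $\nu\le2\Delta$, and $\Delta\le10^{-5}(\Gamma+\nu)$ implies $\ell\ge\Gamma\ge20000\Delta\ge10^4\nu$. Hence $d\ge10^8\log(m/\delta)\ge500\log(8m)$. Theorem 5.2(b) gives $P^\star\ge1/4>\delta$. ∎

## E Proof of Theorem 5.3

Let $g=|G_c|^{-1}\sum_{i\in G_c}f_i$ for a true cluster $G_c$, and let $\hat\omega_c$ minimize $g$ over $\mathcal W$. The gradient noise of $g$ at the fixed point $\omega_c^\star$ is $\sigma\sqrt{3/(n|G_c|)}$-sub-Gaussian. By (1), Lemma 1 and a union bound, with probability at least $1-\delta$,
$$\|\hat\omega_c-\omega_c^\star\|\le7(\ell+\nu)/\sqrt{|G_c|}\qquad\text{for all }c.$$

On the event of exact recovery, the algorithm runs gradient descent on these functions $g$. A projected step from $w$ to $w^+$ minimizes the $L$-strongly convex upper bound
$$U(v)=g(w)+\langle\nabla g(w),v-w\rangle+\frac L2\|v-w\|^2$$
over $\mathcal W$. Therefore
$$g(\hat\omega_c)+\frac L2\|w^+-\hat\omega_c\|^2\le U(w^+)+\frac L2\|w^+-\hat\omega_c\|^2\le U(\hat\omega_c)\le g(\hat\omega_c)+\frac{L-\mu}2\|w-\hat\omega_c\|^2.$$
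Each step thus contracts the squared distance to $\hat\omega_c$ by the factor $1-\kappa^{-1}$. The triangle inequality and a union bound with Theorem 5.1 complete the proof. ∎
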